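# A Perturbed Rank-One Fitting Method with Superlinear Convergence for Solving Symmetric Nonlinear Equations

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The rank-one fitting update adds a multiple of the outer product of the residual to the current matrix and imposes no secant equation. We prove that it can recover the Jacobian with all weights and step-sizes fixed before the run, provided that each step receives a very small random perturbation. The schedule uses known bounds on the problem. There are three results: 1) Started close enough to a solution where the Jacobian is symmetric positive definite and Lipschitz, with high probability the matrices increase to that Jacobian and the iterates converge Q-superlinearly. In dimension $n$ the error decays like $\exp(-k^2/n)$, up to logarithmic factors in the exponent; 2) For symmetric, possibly indefinite Jacobians that are bounded, uniformly nonsingular and Lipschitz, a version using difference quotients, a known starting phase and restarts converges globally and R-superlinearly with probability one; 3) Under a nondegeneracy condition, the exponent $k^2/n$ is optimal up to logarithmic factors among prescribed schedules whose perturbations are at least an inverse polynomial fraction of the error.

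**Keywords:** Rank-One Update, Superlinear Convergence, Symmetric Nonlinear Equations, Jacobian Approximation

## 1. Introduction

We study the system

$$F(x)=0,\qquad x\in R^n,\tag{1}$$

for a continuously differentiable map $F$ with symmetric Jacobian $\nabla F$. Following the work of Xu and Liu [2] on minimization, Yuan, Wang and Wei [1] proposed a variable metric method for (1) based on the rank-one fitting update

$$B_{k+1}=B_k+v_kv_k^T,\tag{2}$$

where $v_k$ is a multiple of the residual. Its appeal is that $B_k$ stays positive definite for any step-sizes. It was offered as an alternative to the BFGS update, which gives superlinearly convergent methods for (1) (see Li and Fukushima [3] and Gu, Li, Qi and Zhou [4]).

Only global convergence is analysed in [1]. The estimates there give $\|B_k-B_0\|=O(\|F(x_0)\|^2)$, so from a good starting point the matrices hardly move. Can (2) actually fit the Jacobian, and can it share the superlinear convergence of BFGS?

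The known superlinear variable metric methods use explicit measurements of curvature or of progress. BFGS and SR1 use the secant equation. They have explicit local error bounds of the form $(O(n\ln\kappa)/k)^{k/2}$, where $\kappa$ is the condition number [6,7], although secant matrices need not converge to the Jacobian [5]. The greedy and random updates of Rodomanov and Nesterov [8] and Lin, Ye and Zhang [9] do converge to it. The best of them have bounds of the form $\exp(-\Omega(k^2/n))$, but they need exact Jacobian-vector products. Online scaling [10] adjusts a preconditioner by the observed effect of each step.

Some classical updates point along the residual. Examples are SR1 with unit steps, one of the weak secant updates of Dennis and Wolkowicz [11], and Shor's space dilation along the gradient [12], a restarted limiting form of which is $n$-step quadratically convergent. In these methods the coefficients or steps are computed from the observed values. Outer products with fixed weights are used in the online Newton step [13] and in AdaGrad [14], whose guarantees are regret bounds. Kunstner, Balles and Hennig [15] argue that such matrices do not in general capture second-order information.

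We show that no explicit measurement is needed. Let $g=F$ if the Jacobian at the solution $x^*$ is positive definite, and let $g$ be the difference quotient (7) below otherwise. Write $g_k=g(x_k)$ and consider

$$B_{k+1}=B_k+\delta_k^2g_kg_k^T,\qquad x_{k+1}=x_k-\alpha_kB_{k+1}^{-1}g_k+\sigma_{k+1}\xi_{k+1}.\tag{3}$$

The $\xi_k$ are independent and uniform in the unit ball, and the numbers $\delta_k,\alpha_k,\sigma_k$ are prescribed in advance. For a Lipschitz Jacobian and a close enough starting point, we give a schedule for which, with high probability,

$$B_0+\sum_{k=0}^{\infty}\delta_k^2g_kg_k^T=\nabla g(x^*).$$

Up to logarithmic factors in the exponent, the iterates then satisfy the same bound as the methods of [9]. To our knowledge, neither conclusion was known for outer-product updates with prescribed weights and steps.

The mechanism is an instability. If $B_k$ is too small in some direction, the steps overshoot there. That component of the weighted residual grows, and its outer product corrects $B_k$. Feedback of this kind is known as self-stabilization at the edge of stability [16]. Cohen et al. [17] derived heuristically that it adapts the RMSProp preconditioner to the Hessian, and averaging theorems for such dynamics appear in [18]. The difficulty here is that (2) cannot be undone. The matrices must never exceed $\nabla g(x^*)$, over an infinite run in which the margin tends to zero.

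Our proof borrows the idea of a moving barrier from Batson, Spielman and Srivastava [19], and the coupling of two perturbed runs from Jin et al. [20]. The starting phase of the global algorithm is due to Su, Zhang and Zhao [21].

Section 2 gives the algorithms, Section 3 proves their convergence, and Section 4 proves the lower bound. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\preceq$ for the semidefinite order.

## 2. Algorithm

Let $\mu$ and $\kappa\mu$ be lower and upper bounds for the eigenvalues of $\nabla g(x^*)$. Fix $a\ge10$, an integer $N$ and a radius $r_0>0$. Put $c=10^{-16}(a+5)^{-2}$ and

$$N_k=N+k,\quad \ell_k=\ln N_k,\quad \varepsilon_k=\frac{c}{n\ell_k^5},\quad \omega_0=\frac1N,\quad \omega_{k+1}=(1+\varepsilon_k)\omega_k,\tag{4}$$

$$\alpha_k=\frac{\omega_k}{1+\omega_k},\quad \rho_k=1-\alpha_k,\quad r_{k+1}=\rho_kr_k,\quad \delta_k^2=\frac{\alpha_k\rho_k}{\mu r_k^2},\quad \sigma_k=\frac{r_k}{N_k^{a}}.\tag{5}$$

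**Prescribed Rank-One Algorithm (PROA).**

Step 0: Choose $x_0$. Set $B_0=(\mu/2)I$ and $k=0$.

Step 1: Evaluate $g_k$ and put $v_k=\delta_kg_k$.

Step 2: Define $B_{k+1}$ by (2), so that

$$B_{k+1}^{-1}=B_k^{-1}-\frac{B_k^{-1}v_kv_k^TB_k^{-1}}{1+v_k^TB_k^{-1}v_k}.\tag{6}$$

Step 3: Compute $x_{k+1}$ by (3), increase $k$ by one and return to Step 1.

For the indefinite case, suppose that the singular values of $\nabla F$ lie in $[m,M]$ and that $\nabla F$ has Lipschitz constant $L_F$. We use the quotient of [3,4] with a fixed increment:

$$g(x)=M\big[F(x+F(x)/M)-F(x)\big].\tag{7}$$

**Global Algorithm (GA).**

Step 0: Choose any $x\in R^n$. Put $\mu=m^2$ and $\kappa=M^2/m^2$.

Step 1: While $4ML_FN^{20}\|F(x)\|>m^3$, compute $y=x+F(x)/(2M)$ and replace $x$ by $y-F(y)/(2M)$.

Step 2: Stop if $F(x)=0$. Otherwise put $x_0=x$ and $r_0=N^{10}\|F(x)\|/m$.

Step 3: Run PROA on (7). If $\|F(x_k)\|>Mr_k$ for some $k$, restart PROA from $x_0$ with new random vectors.

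**Remark 1.** a) An iteration of PROA costs one evaluation of $g$ and $O(n^2)$ operations. It differs from [1] in using prescribed coefficients, updating before the step, and adding a perturbation. In GA the update is along (7) rather than $F$.

b) The perturbations only seed the instability. With $A=\nabla g(x^*)$, their own outer products satisfy $\sum_{k\ge1}\delta_k^2\sigma_k^2A\xi_k\xi_k^TA\preceq N^{2-2a}A$, and $a$ may be as large as we like.

c) The perturbations cannot simply be omitted. Without them, if $g$ is affine and $x_0-x^*$ is an eigenvector of $A$, then $B_k$ never changes on the orthogonal complement of that vector.

## 3. Convergence Analysis

**Assumption A.** The map $g:R^n\to R^n$ is continuously differentiable and $g(x^*)=0$. The matrix $A=\nabla g(x^*)$ is symmetric, $0\prec\mu I\preceq A\preceq\kappa\mu I$, and $\|\nabla g(x)-A\|\le L\|x-x^*\|$ whenever $\|x-x^*\|\le r_0$.

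The parameters are required to satisfy

$$N\ge\max\{N_*,n^2,\kappa\},\qquad N^{10}\|x_0-x^*\|\le r_0,\qquad Lr_0\le\mu N^{-10}.\tag{8}$$

Here $N_*$ is a sufficiently large constant depending only on $a$, and we enlarge it without comment. If $g$ is affine, then $L=0$ and every $x_0$ is admissible for large $r_0$. Assumption A and (8) are in force in Lemmas 3.1–3.3.

**Lemma 3.1** Put $\alpha_{-1}=0$ and $\lambda_k=Lr_k/(\mu\rho_k)$. Then

$$\alpha_k-\alpha_{k-1}\ge\tfrac12\varepsilon_k\alpha_k\rho_k,\qquad \lambda_k\le2^{11}N_k^{-10}.\tag{9}$$

Moreover, any finite or infinite sequence with $y_0\le2N^{-9}$ and $y_{k+1}\le(1-\alpha_k/16)y_k+2N_k^{-9}$ satisfies $y_k\le N_k^{-7}$.

**Proof.** Since $\varepsilon_k$ decreases,

$$\omega_j\ge N^{-1}e^{j\varepsilon_k/2}\qquad(j\le k).\tag{10}$$

As $n\le\sqrt N$, it follows that $\alpha_k\ge1/2$ for $k\ge N$.

By (5), $\rho_k/\rho_{k+1}=1+\varepsilon_k\alpha_k$. Hence $\alpha_{k+1}-\alpha_k=\varepsilon_k\alpha_k\rho_{k+1}$ and $\alpha_{k+1}\le2\alpha_k$, which gives the first inequality in (9). Also

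$$\lambda_{k+1}=(1-\alpha_k)(1+\varepsilon_k\alpha_k)\lambda_k\le(1-\alpha_k/2)\lambda_k.$$

Thus $\lambda_k\le2N^{-10}(3/4)^{\max\{k-N,0\}}$, which gives the second.

For $k\le N$ we have $y_k\le2(N+1)N^{-9}\le(2N)^{-7}$. For $k\ge N$ we use induction and $\frac{31}{32}N_k^{-7}+2N_k^{-9}\le N_{k+1}^{-7}$. ∎

Introduce the scaled variables

$$z_k=\frac{A^{1/2}(x_k-x^*)}{\sqrt\mu\,r_k},\qquad h_k=\frac{A^{-1/2}g_k}{\sqrt\mu\,r_k},\qquad C_k=A^{-1/2}B_kA^{-1/2},$$

$$G_k=\omega_k(C_k^{-1}-I),\qquad G_k^+=\omega_k(C_{k+1}^{-1}-I).$$

Then $\|x_k-x^*\|\le r_k\|z_k\|$. By Assumption A, $h_k=z_k+R_k(z_k)$, where $R_k$ is a deterministic map that vanishes at $0$ and has Lipschitz constant $\rho_k\lambda_k$ on the unit ball. Since $I-\alpha_kC_{k+1}^{-1}=\rho_k(I-G_k^+)$, the iteration becomes

$$C_{k+1}=C_k+\alpha_k\rho_kh_kh_k^T,\qquad G_{k+1}=(1+\varepsilon_k)G_k^+,\tag{11}$$

$$z_{k+1}=(I-G_k^+)h_k-\rho_k^{-1}R_k(z_k)+N_{k+1}^{-a}(A/\mu)^{1/2}\xi_{k+1}.\tag{12}$$

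So an eigenvalue of $G_k$ above $2$ signals instability. Define

$$\Delta_k=\frac1{2400\,\ell_k},\qquad q_k=12\ell_k,\qquad \varphi_k=h_k^Te^{-q_kG_k}h_k.$$

A small value of $\varphi_k$ means that the residual has almost no component in the directions where $B_k$ is already large enough. Let $\tau\le\infty$ be the first $k$ with $\lambda_{\max}(G_k)>2+\Delta_k$. Since $N\ge\kappa$, we have $0\preceq G_0\preceq2I$, so $\tau\ge1$.

The next lemma holds for every realization of the perturbations.

**Lemma 3.2** For all finite $k\le\tau$,

$$C_k\preceq\tfrac12(1+\alpha_{k-1})I,\qquad\|z_k\|\le1,\qquad\varphi_k\le N_k^{-14},\qquad\|h_k\|^2\le4\Delta_k.\tag{13}$$

For all $k<\tau$, we have $0\preceq G_k^+\preceq G_k\preceq3I$, $\|C_{k+1}^{-1}\|\le3/\alpha_k$, and

$$\|G_k-G_k^+\|\le9\|h_k\|^2,\qquad \operatorname{tr}(G_k-G_k^+)\ge\|h_k\|^2-4N_k^{-2}.\tag{14}$$

**Proof.** We have $C_0\preceq I/2$, $\|z_0\|\le N^{-9}$ and $\sqrt{\varphi_0}\le\|h_0\|\le2N^{-9}$, so (13) holds for $k=0$. Suppose that it holds up to some $k<\tau$, and drop the index $k$ from $\alpha,\rho,\omega,\varepsilon,\Delta,q,h,G^+$. For $s\in[0,1]$ let

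$$C(s)=C_k+s\alpha\rho\,hh^T,\quad G(s)=\omega(C(s)^{-1}-I),\quad H(s)=\alpha C(s)^{-1}=\alpha I+\rho G(s).$$

Then $G(0)=G_k$ and $G(1)=G^+$. Because $\omega\rho=\alpha$,

$$G'(s)=-H(s)hh^TH(s).\tag{15}$$

Hence $G(s)\preceq(2+\Delta)I$ and $0\prec H(s)\preceq3I$.

Put $\varphi(s)=h^Te^{-qG(s)}h$. Let $\nu(s)$ be the squared norm of the projection of $h$ onto the eigenvectors of $G(s)$ with eigenvalue less than $1$. Then $\nu(s)\le e^q\varphi(s)=N_k^{12}\varphi(s)$. In particular $\nu(0)\le N_k^{-2}$.

*1) The bound on $C_{k+1}$.* Let $S=\frac12(1+\alpha)I-C_k$. By (9) and (13), $S\succeq\frac14\varepsilon\alpha\rho I$. On an eigenvector of $G_k$ with eigenvalue at least $1$, the eigenvalue of $C_k$ is at most $\alpha$, so that of $S$ is at least $\rho/2$. Therefore

$$\alpha\rho\,h^TS^{-1}h\le2\|h\|^2+4\nu(0)/\varepsilon\le1.$$

This means $\alpha\rho\,hh^T\preceq S$, that is, $C_{k+1}\preceq\frac12(1+\alpha)I$. Consequently $I-C(s)\succeq\frac12\rho I$, and

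$$G(s)\succeq\tfrac12H(s)\succeq\tfrac12\alpha I.\tag{16}$$

*2) The effect of the update on $\varphi$.* For fixed $s$ put $d(t)=h^TH(s)e^{-tG(s)}h$, and let $\psi(s)=d(q)$. The function $d$ is a nonnegative combination of exponentials. Hölder's inequality therefore gives $d(t)d(q-t)\le d(0)d(q)$ on $[0,q]$. Also $d(0)\le3\|h\|^2\le12\Delta$. By (15) and Duhamel's formula,

$$0\le\varphi'(s)=\int_0^qd(t)\,d(q-t)\,\mathrm dt\le12q\Delta\,\psi(s),$$

$$\psi'(s)=-\rho\,d(0)\psi(s)+\int_0^q\big(h^TH(s)^2e^{-tG(s)}h\big)\,d(q-t)\,\mathrm dt\ge-12\Delta\,\psi(s).$$

The second line gives $\psi(s)\le2\psi(1)$. Since $q\Delta=1/200$, the first then gives $\varphi(1)\le\varphi_k+\psi(1)/8$. The matrices $H(1)$ and $G^+$ commute, so (16) yields

$$h^T\big(I-\tfrac14G^+\big)e^{-qG^+}h\le\varphi_k.\tag{17}$$

As $G^+\preceq3I$, we get $\varphi(s)\le\varphi(1)\le4\varphi_k$, and hence

$$\nu(s)\le4N_k^{-2}\qquad(0\le s\le1).\tag{18}$$

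*3) The bounds on $z_{k+1}$ and $\varphi_{k+1}$.* Let $w=(I-G^+)h$, so that $\|w\|\le2\|h\|$. By (12), $\|z_{k+1}-w\|\le\lambda_k+N_k^{-19/2}$. Thus $\|z_{k+1}\|\le1$, and then (9) gives

$$\|h_{k+1}-w\|\le N_k^{-9}.\tag{19}$$

Each eigenvalue $\gamma$ of $G^+$ lies in $[\alpha/2,3]$. If $\gamma\le3/2$, then

$$(1-\gamma)^2\le1-\gamma/2\le(1-\alpha/8)(1-\gamma/4).$$

If $\gamma>3/2$, then $(1-\gamma)^2e^{-q\gamma}\le4N_k^{-18}$. With (17), these inequalities give

$$w^Te^{-qG^+}w\le(1-\alpha/8)\varphi_k+N_k^{-18}.$$

The matrix $q_{k+1}G_{k+1}$ equals $qG^+\succeq0$ times a scalar larger than $1$. Using (19), we obtain

$$\sqrt{\varphi_{k+1}}\le(1-\alpha/16)\sqrt{\varphi_k}+2N_k^{-9}.$$

The same recursion holds at all earlier indices, so Lemma 3.1 gives $\varphi_{k+1}\le N_{k+1}^{-14}$.

*4) The bound on $h_{k+1}$.* Put $\beta=\|h\|^2$. An eigenvalue of $G(s)$ is at least $1$ exactly when the corresponding eigenvalue of $H(s)$ is. Hence $h^TH(s)h$ and $\|H(s)h\|^2$ are both at least $\beta-\nu(s)\ge0$. Integrating (15) and using (18), we get (14) and

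$$h^TG^+h\le(2+\Delta)\beta-\beta^2+8N_k^{-2}.$$

On $[0,2+\Delta]$ we have $(1-\gamma)^2\le(1+\Delta)(\gamma-1)+3\cdot\mathbf 1_{\{\gamma<1\}}$. Therefore

$$\|w\|^2\le(1+\Delta)\,h^T(G^+-I)h+3\nu(1).$$

Together with (18) and (19), this gives

$$\|h_{k+1}\|^2\le(1+3\Delta)\beta-\beta^2+30N_k^{-2}.$$

The right side is increasing in $\beta\in[0,4\Delta]$, so it is at most $4\Delta-4\Delta^2+30N_k^{-2}$. Since $\Delta_k-\Delta_{k+1}\le1/N_k$, this is at most $4\Delta_{k+1}$, which closes the induction. ∎

It remains to show that an unstable direction is unlikely to stay uncorrected.

**Lemma 3.3** $\Pr(\tau<\infty)\le N^{-2}$.

**Proof.** Fix $t\ge1$ and write $\ell,\Delta,\varepsilon$ for $\ell_t,\Delta_t,\varepsilon_t$. Put

$$\theta=1/400,\qquad W=\lceil4(a+5)\ell/\Delta\rceil\le10^4(a+5)\ell^2,\qquad J=4nW/\theta.$$

The value of $c$ and the bound $n\le\sqrt N$ give

$$JW\varepsilon\le\Delta/20,\qquad W^2\varepsilon\le\theta,\qquad JW\le N_t/2.\tag{20}$$

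In particular $N_k\ge N_t/2$ and $\varepsilon_k\le2\varepsilon$ for all nonnegative $k\in[t-JW,t]$.

*1) A block with small residuals.* Suppose that $\tau=t$. Since $G_{k+1}\preceq(1+\varepsilon_k)G_k$, all these $k$ satisfy

$$\lambda_{\max}(G_k)\ge(2+\Delta)e^{-\Delta/10}\ge2+\Delta/2.$$

Hence $t>JW$, because $G_0\preceq2I$. By (11) and (14), for $k<t$,

$$\|h_k\|^2\le\operatorname{tr}G_k-\operatorname{tr}G_{k+1}+3n\varepsilon_k+4N_k^{-2}.$$

Summing gives $\sum_{k=t-JW}^{t-1}\|h_k\|^2\le4n$. Split this range into $J$ blocks of length $W$. For the first index $i\ge1$ of one of the blocks, the following event occurs:

$$E_i=\Big\{\tau\ge i+W,\quad\lambda_{\max}(G_i)\ge2+\tfrac\Delta2,\quad\sum_{k=i}^{i+W-1}\|h_k\|^2\le\frac\theta W\Big\}.$$

On $E_i$ we also have $\sum_{k=i}^{i+W-1}\|h_k\|\le\sqrt\theta$.

*2) Coupling two runs.* Fix all perturbations except $\xi_i$. This determines $C_i$ and $G_i$. Let $u$ be an eigenvector of $G_i$ for its largest eigenvalue. Take two values $\xi_i,\tilde\xi_i$ for which $E_i$ occurs and whose difference is parallel to $A^{-1/2}u$. Mark the second run by tildes and put

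$$D_k=z_k-\tilde z_k,\qquad \bar D_k=\max_{i\le j\le k}\|D_j\|.$$

By (12), $D_i$ is parallel to $u$ and $\|D_i\|\ge N_t^{-a}\|\xi_i-\tilde\xi_i\|$.

Let $i\le k<i+W$. Lemma 3.2 applies to both runs. By (11), (14) and (20),

$$\|G_k^+-G_i\|\le9\theta/W+6W\varepsilon\le15\theta/W.$$

For $i\le j\le k$ we have $\alpha_j\rho_j\le2\alpha_k\rho_k$ and $\|h_j-\tilde h_j\|\le2\bar D_k$. The identity $G_k^+-\tilde G_k^+=\omega_kC_{k+1}^{-1}(\tilde C_{k+1}-C_{k+1})\tilde C_{k+1}^{-1}$ therefore gives

$$\|G_k^+-\tilde G_k^+\|\le\frac{9\omega_k}{\alpha_k^2}\cdot2\alpha_k\rho_k\sum_{j=i}^k\big(\|h_j\|+\|\tilde h_j\|\big)\cdot2\bar D_k\le72\sqrt\theta\,\bar D_k.$$

Subtracting the two copies of (12), we find

$$\|D_{k+1}-(I-G_i)D_k\|\le\eta_k\bar D_k,\qquad\eta_k=\frac{15\theta}W+72\sqrt\theta\,\|\tilde h_k\|+3\lambda_k.$$

By (9), the sum of the $\eta_k$ over the block is at most $87\theta+3\cdot2^{21}WN_t^{-10}\le1/4$.

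Put $\Gamma=\lambda_{\max}(G_i)-1\ge1+\Delta/2$. Since $G_i\succeq0$, we have $\|I-G_i\|=\Gamma$. We claim that

$$\|D_{i+j}-(-\Gamma)^jD_i\|\le\tfrac12\Gamma^j\|D_i\|\qquad(0\le j\le W).$$

Indeed, if this holds for all smaller indices, then the left side is at most

$$\sum_{l<j}\Gamma^{j-1-l}\eta_{i+l}\cdot\tfrac32\Gamma^l\|D_i\|\le\tfrac38\Gamma^j\|D_i\|.$$

By (13), $\|D_{i+W}\|\le2$. Hence

$$\|\xi_i-\tilde\xi_i\|\le4N_t^a\Gamma^{-W}\le4N_t^ae^{-W\Delta/4}\le4N_t^{-5}.$$

*3) The probability.* The values of $\xi_i$ for which $E_i$ occurs thus meet each line parallel to $A^{-1/2}u$ in a set of diameter at most $4N_t^{-5}$. The unit ball contains the double cone over its equator, so the ratio of the volumes of the unit balls of $R^{n-1}$ and $R^n$ is at most $n/2$. By Fubini's theorem, $\Pr(E_i)\le2nN_t^{-5}$.

Therefore $\Pr(\tau=t)\le2nJN_t^{-5}\le N_t^{-3}$. Summing over $t\ge1$ proves the lemma. ∎

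We can now prove the main theorem.

**Theorem 3.1** Let Assumption A and (8) hold, and let $\{x_k,B_k\}$ be generated by PROA. With probability at least $1-N^{-2}$, all of the following statements hold.

1) For every $k$,

$$\|x_k-x^*\|\le r_k=r_0\prod_{j<k}(1-\alpha_j),\qquad(1+3/\omega_k)^{-1}A\preceq B_k\preceq A.$$

2) For every $k\ge16c^{-1}n\ln^6(N+k)$,

$$\|x_k-x^*\|\le r_k\le r_0\exp\Big(-\frac{c\,k^2}{8n\ln^5(N+k)}\Big),\tag{21}$$

$$0\preceq A-B_k\preceq\exp\Big(-\frac{c\,k}{4n\ln^5(N+k)}\Big)A.\tag{22}$$

3) The convergence is Q-superlinear: $\|x_{k+1}-x^*\|/\|x_k-x^*\|\to0$.

**Proof.** By Lemma 3.3, it suffices to work on the event $\tau=\infty$. There $\|z_k\|\le1$, $C_k\preceq I$ and $G_k\preceq3I$ for all $k$, which gives 1).

In 2) we have $\varepsilon_kk\ge16\ln N$. By (10) and $\rho_j\le1/\omega_j$,

$$\frac{r_k}{r_0}\le\exp\Big(k\ln N-\frac{\varepsilon_kk(k-1)}4\Big)\le e^{-\varepsilon_kk^2/8},\qquad\frac3{\omega_k}\le3Ne^{-\varepsilon_kk/2}\le e^{-\varepsilon_kk/4}.$$

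This proves (21) and (22).

Given the earlier perturbations, $x_k$ is uniform in a ball of radius $\sigma_k$. Hence $\Pr(\|x_k-x^*\|\le k^{-2}\sigma_k)\le k^{-2}$. By the Borel–Cantelli lemma, almost surely

$$\|x_k-x^*\|>k^{-2}\sigma_k\quad\text{for all large }k.\tag{23}$$

The ratio in 3) is then at most $k^2N_k^a\rho_k$ for large $k$, which tends to zero by (10). ∎

We turn to the general symmetric system (1).

**Assumption B.** $F$ is continuously differentiable on $R^n$. Its Jacobian is symmetric and $L_F$-Lipschitz, and $m\|d\|\le\|\nabla F(x)d\|\le M\|d\|$ for all $x,d$, where $m>0$.

By Hadamard's theorem [22], a $C^1$ map of $R^n$ whose Jacobian has a uniformly bounded inverse is a diffeomorphism. So (1) has a unique solution $x^*$, and $\|F(x)-F(y)\|\ge m\|x-y\|$ for all $x,y$.

**Theorem 3.2** Let Assumption B hold, let $N\ge\max\{N_*,n^2,\kappa\}$, and start GA at any point $\hat x$. Step 1 ends after

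$$O\big(\kappa\ln(2+ML_FN^{20}\|F(\hat x)\|/m^3)\big)$$

evaluations of $F$. Unless GA stops at $x^*$ in Step 2, the following statements hold.

1) With probability at least $1-N^{-2}$, there is no restart and all conclusions of Theorem 3.1 hold with $A=\nabla F(x^*)^2$.

2) With probability one, there are finitely many restarts and the last run satisfies $\|x_k-x^*\|\le(M/m)r_k$. By the bound on $r_k$ in (21), it converges R-superlinearly.

**Proof.** Step 1 is the alternating descent ascent method, whose linear convergence is proved in [21]. We include a short argument for completeness. Let $\nabla f=F$ and

$$\Phi(x,y)=f(y)-f(x)-M\|y-x\|^2.$$

This function is $M$-strongly concave in each variable. Let $(x,y)$ and $(x_+,y_+)$ be consecutive pairs in Step 1. Then $x$ maximizes $\Phi(\cdot,y)$ and $y$ maximizes $\Phi(x_+,\cdot)$, so

$$\Phi(x_+,y_+)\le\Phi(x_+,y)\le\Phi(x,y)-\tfrac M2\|x_+-x\|^2.$$

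Moreover,

$$\|x_+-x\|=\frac{\|F(y)-F(x)\|}{2M}\ge\frac{m\|F(x)\|}{4M^2},\qquad\frac{\|F(x)\|^2}{8M}\le\Phi(x,y)\le\frac{3\|F(x)\|^2}{8M}.$$

Each pass thus multiplies $\Phi$ by at most $1-1/(12\kappa)$, which gives the count.

With $y=x+F(x)/M$, the Jacobian of (7) is

$$\nabla g(x)=M[\nabla F(y)-\nabla F(x)]+\nabla F(y)\nabla F(x).$$

Since $\|y-x\|\le\|x-x^*\|$, Assumption A holds with $A=\nabla F(x^*)^2$, $\mu=m^2$ and $L=4ML_F$. Steps 1 and 2 ensure (8).

On the event of Theorem 3.1 we have $\|F(x_k)\|\le Mr_k$ for all $k$, which proves 1). The runs are independent and each is abandoned with probability at most $N^{-2}$, so almost surely one of them continues forever. In that run $m\|x_k-x^*\|\le\|F(x_k)\|\le Mr_k$, which proves 2). ∎

## 4. Optimality of the Rate

We now allow any deterministic schedule $\delta_k\ge0$, $\alpha_k>0$, $\sigma_k>0$ in (3), and any fixed $x_0$ and $B_0\succ0$. We use the inequality of Brudnyi and Ganzburg [23]: if $V\subset R^n$ is a convex body, $E\subset V$ has positive measure and $p$ is a polynomial of degree at most $d$, then

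$$\max_V|p|\le\Big(\frac{4n\operatorname{vol}V}{\operatorname{vol}E}\Big)^d\sup_E|p|.\tag{24}$$

**Lemma 4.1** Let $x$ be uniform in a ball $V$ of radius $\sigma\le R$, and let $p$ be a polynomial of degree at most $3$. Then for $\eta>0$,

$$\Pr\Big(\|x\|\le R\ \text{ and }\ |p(x)|<\eta\max_{\|y\|\le R}|p(y)|\Big)\le24n\,\eta^{1/3}R/\sigma.$$

**Proof.** We may assume that $V$ meets the ball $\|y\|\le R$. That ball then lies within distance $3R$ of the centre of $V$. Chebyshev's bound on the growth of polynomials, applied on lines through this centre, gives $\max_{\|y\|\le R}|p|\le(6R/\sigma)^3\max_V|p|$. Now apply (24), with $E$ the event in question. ∎

**Theorem 4.1** Let $g(x)=A(x-x^*)$ with $A$ symmetric positive definite. Assume that no eigenvalue of $A^{-1}B_1$ equals $1$ or is a subsequential limit of $\{\alpha_k\}$. Let $b\ge0$ and $K=4(b+3)$. Then, almost surely on the event

$$\|x_k-x^*\|\le k^b\sigma_k\quad\text{for all large }k,\tag{25}$$

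the iteration (3) satisfies, for all large $k$,

$$\|B_k-A\|\ge\exp\Big(-\frac{Kk\ln k}n\Big),\qquad\|x_k-x^*\|\ge\exp\Big(-\frac{Kk^2\ln k}n\Big).\tag{26}$$

The eigenvalue condition excludes schedules that are given exact curvature in advance. PROA satisfies it, since $\alpha_k\to1$ and $C_1\prec I$. On the event of Theorem 3.1 it also satisfies (25), with $b=a+1$. Within this class, the exponents in (21) and (22) are therefore optimal up to logarithmic factors.

**Proof.** Take $x^*=0$. For each $k\ge2$ put $\eta=k^{-3(b+3)}$. Given the earlier perturbations, $B_j$ is fixed and $x_j$ is uniform in a ball of radius $\sigma_j$. We apply Lemma 4.1 to $x_j$, with $R=k^b\sigma_j$, for two kinds of polynomials.

First, for $1\le j<k$ and $\gamma\in\{1,\alpha_k\}$, we use $\det(I-\gamma^{-1}A^{-1}B_{j+1})$. This has degree at most $2$ in $x_j$, and its value at $x_j=0$ is $\det(I-\gamma^{-1}A^{-1}B_j)$.

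Second, for $j=k$, put

$$T=I-\alpha_kB_k^{-1}A,\qquad\pi(x)=\delta_k^2x^TAB_k^{-1}Ax,\qquad P(x)=Tx+\pi(x)x.$$

Let $\bar P$ and $\bar\pi$ be the maxima of $\|P\|$ and $\pi$ on $\|x\|\le R$. We use the polynomial $v^TP$, where the unit vector $v$ is chosen so that its maximum on this ball is $\bar P$.

For each $k$ there are at most $2k$ exceptional events, each of probability at most $24nk^{-3}$. Almost surely, none of them occurs for large $k$. On the event (25) we also have $\|x_j\|\le k^b\sigma_j$ for all $1\le j\le k$ once $k$ is large. Hence, for large $k$,

$$|\det(I-\gamma^{-1}A^{-1}B_k)|\ge\eta^k\,|\det(I-\gamma^{-1}A^{-1}B_1)|,\qquad\|P(x_k)\|\ge\eta\bar P.\tag{27}$$

By the eigenvalue condition, the determinant on the right has modulus at least $d_0^n$ for a constant $d_0\in(0,1]$. So $A^{-1}B_k$ has an eigenvalue $\zeta>0$ with

$$|1-\zeta/\gamma|\ge y_k:=d_0\eta^{k/n}.$$

Taking $\gamma=1$ proves the first bound in (26). Taking $\gamma=\alpha_k$ gives $\|T\|\ge|1-\alpha_k/\zeta|\ge y_k/2$.

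The identity $3Tx=8P(x/2)-P(x)$ gives $R\|T\|\le3\bar P$, and then $R\bar\pi\le4\bar P$. By (3) and (6),

$$x_{k+1}-\sigma_{k+1}\xi_{k+1}=\frac{P(x_k)}{1+\pi(x_k)}.$$

Using (27), we obtain

$$\|x_{k+1}\|+\sigma_{k+1}\ge\frac{\eta R}7\cdot\frac{\|T\|+\bar\pi}{1+\bar\pi}\ge\frac{\eta\,y_k}{14}\|x_k\|.$$

The bound (23) holds for every schedule, so $\sigma_{k+1}\le(k+1)^2\|x_{k+1}\|$ for large $k$. It follows that $\|x_{k+1}\|\ge\exp(-Kk\ln k/n)\|x_k\|>0$ for all large $k$. Multiplying these inequalities and using $\sum_{j<k}j\ln j\le\frac12k^2\ln k$ proves the second bound in (26). ∎

**Remark 2.** The constants in (4) and (8) were chosen to keep the proofs short and are far from practical; we report no numerical experiments. Unlike the method of [1], PROA need not decrease the residual at every step, although on the event of Theorem 3.1 it eventually does. We do not know whether Theorem 4.1 remains true without (25).

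## 5. References

[1] G. Yuan, Z. Wang, and Z. Wei, "A rank-one fitting method with descent direction for solving symmetric nonlinear equations," Int. J. Communications, Network and System Sciences, No. 6, pp. 555–561, 2009.

[2] Y. Xu and C. Liu, "A rank-one fitting algorithm for unconstrained optimization problems," Applied Mathematics Letters, Vol. 17, pp. 1061–1067, 2004.

[3] D. Li and M. Fukushima, "A globally and superlinearly convergent Gauss-Newton-based BFGS method for symmetric nonlinear equations," SIAM Journal on Numerical Analysis, Vol. 37, pp. 152–172, 1999.

[4] G. Gu, D. Li, L. Qi, and S. Zhou, "Descent directions of quasi-Newton methods for symmetric nonlinear equations," SIAM Journal on Numerical Analysis, Vol. 40, pp. 1763–1774, 2002.

[5] J. E. Dennis and J. J. Moré, "A characterization of superlinear convergence and its application to quasi-Newton methods," Mathematics of Computation, Vol. 28, pp. 549–560, 1974.

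[6] A. Rodomanov and Y. Nesterov, "New results on superlinear convergence of classical quasi-Newton methods," arXiv:2004.14866.

[7] H. Ye, D. Lin, Z. Zhang, and X. Chang, "Explicit superlinear convergence rates of the SR1 algorithm," arXiv:2105.07162.

[8] A. Rodomanov and Y. Nesterov, "Greedy quasi-Newton methods with explicit superlinear convergence," arXiv:2002.00657.

[9] D. Lin, H. Ye, and Z. Zhang, "Explicit convergence rates of greedy and random quasi-Newton methods," arXiv:2104.08764.

[10] W. Gao, Y.-C. Chu, Y. Ye, and M. Udell, "Gradient methods with online scaling," Conference on Learning Theory, 2025.

[11] J. E. Dennis and H. Wolkowicz, "Sizing and least-change secant methods," SIAM Journal on Numerical Analysis, Vol. 30, pp. 1291–1314, 1993.

[12] N. Z. Shor, Minimization Methods for Non-Differentiable Functions, Springer, 1985.

[13] E. Hazan, A. Agarwal, and S. Kale, "Logarithmic regret algorithms for online convex optimization," Machine Learning, Vol. 69, pp. 169–192, 2007.

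[14] J. Duchi, E. Hazan, and Y. Singer, "Adaptive subgradient methods for online learning and stochastic optimization," Journal of Machine Learning Research, Vol. 12, pp. 2121–2159, 2011.

[15] F. Kunstner, L. Balles, and P. Hennig, "Limitations of the empirical Fisher approximation for natural gradient descent," NeurIPS, 2019.

[16] A. Damian, E. Nichani, and J. D. Lee, "Self-stabilization: The implicit bias of gradient descent at the edge of stability," ICLR, 2023.

[17] J. Cohen, A. Damian, A. Talwalkar, J. Z. Kolter, and J. D. Lee, "Understanding optimization in deep learning with central flows," ICLR, 2025, arXiv:2410.24206.

[18] "Averaging principles for central flows at the edge of stability," arXiv:2612.30515, 2026.

[19] J. Batson, D. A. Spielman, and N. Srivastava, "Twice-Ramanujan sparsifiers," SIAM Journal on Computing, Vol. 41, pp. 1704–1721, 2012.

[20] C. Jin, R. Ge, P. Netrapalli, S. M. Kakade, and M. I. Jordan, "How to escape saddle points efficiently," ICML, 2017.

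[21] H. Su, L. Zhang, and J. Zhao, "Descent–ascent structure of uniform nondegeneracy," arXiv:2610.06115, 2026.

[22] J. M. Ortega and W. C. Rheinboldt, Iterative Solution of Nonlinear Equations in Several Variables, Academic Press, 1970.

[23] Yu. A. Brudnyi and M. I. Ganzburg, "On an extremal problem for polynomials in $n$ variables," Mathematics of the USSR-Izvestiya, Vol. 7, pp. 345–356, 1973.
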